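\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo,geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A SHORT PROOF OF THE CHARACTERIZATION OF MANY-TO-ONE STRONGLY STABLE
FRACTIONAL MATCHINGS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a finite many-to-one market with strict and $\boldsymbol{q}$-responsive
preferences, Neme and Oviedo showed that the strongly stable fractional matchings
are exactly the lotteries over connected sets of stable matchings. We give a short
proof of this theorem from the definitions. Once every worker is sent to his worst
partner, one accounting identity produces the stable matching that generates the
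connected set, its cycles, and the weights of the lottery.
\end{abstract}

\noindent\textit{MSC subject classification:} Primary: 91B68; secondary: 90C05.

\section{Introduction.}

In a many-to-one matching market, each firm hires workers up to a quota and each
worker takes at most one job. A fractional matching lets a worker divide his time
among several firms. It is \textit{strongly stable} when no firm and worker would
both like to spend more time together, taking that time from worse partners or from
idleness.

Roth \textit{et al.} \cite{RRV} introduced this notion for the marriage market, and
Kesten and \"Unver \cite{KU} studied it in school choice as ex-ante stability.
Schlegel \cite{Sch} showed that it forces the support to be small. A full
description is due to Neme and Oviedo, first for the marriage market \cite{NO1} and
then for many-to-one markets with strict and $\boldsymbol{q}$-responsive preferences
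\cite[Theorem 2]{NO2}. It is phrased in terms of the cycles, or rotations, of Irving
and Leather \cite{IL}. Fix a stable matching and some of its cycles. The matchings
obtained by applying any subset of these cycles form a \textit{connected set}, and
the theorem says that the strongly stable fractional matchings are the lotteries
over such sets.

The proof in \cite{NO2} first decomposes a strongly stable fractional matching,
step by step, into a chain of stable matchings. It then shows by cases that the
chain cannot leave a connected set, using results on cycles by Bansal
\textit{et al.} \cite{BAM} and Cheng \textit{et al.} \cite{CMS}. The converse is
proved in a market with reduced preference lists and is carried back to the original
market by another case analysis. A second route is to regard strongly stable
fractional matchings as stable allocations in the sense of Ba\"{\i}ou and Balinski
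\cite{BB2}. One can then use the representation of all stable allocations by a poset
of rotations (Dean and Munshi \cite{DM}; see also Karzanov \cite{Kar}), but the work
then lies in proving that representation.

Our proof looks only at the given fractional matching $x$. Send each worker to his
worst partner at $x$, ignoring the quotas, and call the result $\mu$. Strong
stability allows a firm $f$ to spend time with only one worker outside $\mu(f)$,
namely its favourite among those who prefer $f$ to their partner at $\mu$. Since
quotas are integers, a firm that gains a fraction of a worker must also lose a
fraction of a worker. So the firms that gain are arranged in cycles, and these are
by definition cycles of $\mu$. The same count shows that $\mu$ respects the quotas.
For the converse, we observe that each acceptable pair is prevented from blocking by
the same one of its two members throughout a connected set. Neither direction uses
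induction, the lattice of stable matchings, the rotation poset, or the integrality
of a polytope. The chain decomposition, from which \cite{NO2} starts, becomes a
corollary.

Several ingredients are borrowed. Describing cycles by a successor map, without
reduced lists, follows Gusfield and Irving \cite{GI}. Rounding to the best or worst
partners in the support goes back to Rothblum \cite{Rot} and Roth \textit{et al.}
\cite{RRV}, and our $\mu$ turns out to be the matching that \cite{NO2} builds from
the firms' side. Ba\"{\i}ou and Balinski \cite{BB2} shift mass around cycles formed
with worst partners. Counting arguments on the support appear in Schlegel \cite{Sch}
and in Sandholtz and Tai \cite[Lemma 8]{ST}. What we add is the idea of applying the
successor map to $\mu$ before $\mu$ is known to be a matching, so that one identity,
(\ref{balance}) below, gives feasibility, the cycles and their weights together.

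Section 2 describes the market. Section 3 defines strong stability and cycles.
Section 4 proves the characterization and derives its corollaries. The Appendix
checks that our cycles are those that \cite{NO2} defines through reduced lists. The
only outside result we use is the existence of the worker-optimal stable matching,
which is needed there to define these lists.

\section{Preliminaries.}

A \textit{many-to-one matching market} $(F,W,P,\boldsymbol{q})$ has disjoint finite
sets $F$ of firms and $W$ of workers, a positive integer quota $q_f$ for each firm,
and a profile $P$ of strict preferences. Worker $w$ has a linear order $\succ_w$ on
$F\cup\{w\}$, where $w$ stands for unemployment. Firm $f$ has a linear order
$\succ_f$ on sets of workers, and hence on single workers. This order is
\textit{$\boldsymbol{q}$-responsive}: sets larger than $q_f$ are worse than
$\emptyset$ and, within the quota, adding $w$ is an improvement exactly when
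$w\succ_f\emptyset$, while replacing $w'$ by $w$ is an improvement exactly when
$w\succ_f w'$. The set of \textit{acceptable pairs} is
$A=\{(f,w): w\succ_f\emptyset,\ f\succ_w w\}$.

\begin{definition}
An \textbf{assignment} $\mu$ gives each worker $w$ a partner
$\mu(w)\in F\cup\{w\}$, with $(\mu(w),w)\in A$ whenever $\mu(w)\in F$. For a firm
$f$, let
\[
\mu(f)=\{w:\mu(w)=f\},\qquad D_\mu(f)=\{w:(f,w)\in A,\ f\succ_w\mu(w)\}.
\]
An assignment is an (individually rational) \textbf{matching} if
$|\mu(f)|\le q_f$ for every $f$. A matching is \textbf{stable} if no pair blocks it,
that is, if for every $f$ and every $w\in D_\mu(f)$,
\begin{equation}\label{stable}
|\mu(f)|=q_f\quad\text{and}\quad j\succ_f w\ \text{ for all } j\in\mu(f).
\end{equation}
\end{definition}

Let $S(P)$ be the set of stable matchings. We write $\mu\succ_F\mu'$ if
$\mu\ne\mu'$ and $\mu(f)\succeq_f\mu'(f)$ for every firm $f$.

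\subsection{Fractional Matchings.}

A \textit{fractional matching} is a vector $x\in\mathbb{R}_{\ge0}^{F\times W}$,
possibly integer, that vanishes outside $A$ and satisfies
$\sum_{j}x_{f,j}\le q_f$ for every $f$ and $\sum_{i}x_{i,w}\le1$ for every $w$. The
\textit{incidence vector} $x^\mu$ of an assignment $\mu$ has $x^\mu_{f,w}=1$ if
$\mu(w)=f$, and $x^\mu_{f,w}=0$ otherwise. Convex combinations of matchings are
formed with their incidence vectors, and are fractional matchings. In \cite{NO2}, a
fractional matching is called \textit{stable} if it satisfies the following
inequalities of Ba\"{\i}ou and Balinski \cite{BB1}:
\begin{equation}\label{scp}
\sum_{j\succ_f w}x_{f,j}+q_f\sum_{i\succeq_w f}x_{i,w}\ge q_f,\qquad (f,w)\in A.
\end{equation}

\section{Strong Stability.}

\begin{definition}
A fractional matching $x$ is \textbf{strongly stable} if every $(f,w)\in A$
satisfies at least one of the equalities
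\begin{align}
\sum_{j\succeq_f w}x_{f,j}&=q_f,\tag{F}\label{F}\\
\sum_{i\succeq_w f}x_{i,w}&=1.\tag{W}\label{W}
\end{align}
\end{definition}

Let $SSF(P)$ be the set of these vectors. Each of the two equalities implies
(\ref{scp}) for the pair $(f,w)$, so we shall not need to assume (\ref{scp}).

\begin{remark}\label{integer}
A matching $\mu$ is stable if and only if $x^\mu$ is strongly stable. Indeed, for
$(f,w)\in A$, equality (\ref{W}) fails at $x^\mu$ exactly when $w\in D_\mu(f)$, and
for such a pair (\ref{F}) restates (\ref{stable}).
\end{remark}

\subsection{Cycles and Cyclic Matchings.}

\begin{definition}\label{cycle}
Let $\mu$ be an assignment. For each firm $f$ with $D_\mu(f)\neq\emptyset$, let
$s(f)$ be the best worker for $f$ in $D_\mu(f)$, and let
$\pi(f)=\mu(s(f))\in F\cup W$. A \textbf{cycle} of $\mu$ is a nonempty set of firms
that $\pi$ permutes cyclically, and $\Phi(\mu)$ is the set of cycles. For
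$K\subseteq\Phi(\mu)$, the assignment $\mu[K]$ is obtained from $\mu$ by moving
$s(f)$ to $f$, for every firm $f$ on a cycle in $K$.
\end{definition}

Distinct cycles of a map are disjoint. On their union $\pi$ is injective, hence so
is $s$, and $\mu[K]$ is well defined. Writing $\mu[\sigma]$ for $\mu[\{\sigma\}]$,
we have
\begin{equation}\label{additive}
x^{\mu[K]}=x^\mu+\sum_{\sigma\in K}\bigl(x^{\mu[\sigma]}-x^\mu\bigr).
\end{equation}
A firm $f$ on a cycle in $K$ gains $s(f)$ and loses $s(g)$, where $g$ is its
predecessor on the cycle. Other firms keep their workers. Thus
$|\mu[K](f)|=|\mu(f)|$ for every $f$. In particular, if $\mu$ is a matching then so
is $\mu[K]$, and it is called a \textit{cyclic matching} of $\mu$.

\begin{lemma}\label{same}
Let $\mu$ be a stable matching and let $(f,w)\in A$. Then (\ref{W}) holds at
$x^{\mu[K]}$ for all $K\subseteq\Phi(\mu)$, or (\ref{F}) holds at $x^{\mu[K]}$ for
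all $K\subseteq\Phi(\mu)$. In particular, every $\mu[K]$ is stable.
\end{lemma}

\begin{proof}
Suppose that $w\notin D_\mu(f)$. Workers move only to firms that they prefer, so
$\mu[K](w)\succeq_w\mu(w)\succeq_w f$, which gives (\ref{W}). Suppose that
$w\in D_\mu(f)$. By (\ref{stable}), $\mu[K](f)$ consists of $q_f$ members of
$\mu(f)\cup\{s(f)\}$, and $f$ likes each of them at least as much as $w$. This gives
(\ref{F}). Stability follows from Remark \ref{integer}.
\end{proof}

The next lemma only serves to match our terminology with that of \cite{NO2}.

\begin{lemma}\label{dictionary}
For a stable matching $\mu$, the cycles and cyclic matchings of Definition
\ref{cycle} are those of the reduced preference profile $P^\mu$.
\end{lemma}

\begin{proof}
This is verified in the Appendix, where $P^\mu$ is defined.
\end{proof}

\section{The characterization of strongly stable fractional matchings.}

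\begin{definition}
A set of stable matchings is \textbf{connected} if it has the form
$\mathcal{M}_\mu^{L}=\{\mu[K]:K\subseteq L\}$, with $\mu\in S(P)$ and
$L\subseteq\Phi(\mu)$. We abbreviate $\mathcal{M}_\mu^{\Phi(\mu)}$ to
$\mathcal{M}_\mu$.
\end{definition}

\begin{theorem}[Neme and Oviedo \cite{NO2}]\label{main}
In a many-to-one matching market $(F,W,P,\boldsymbol{q})$, a fractional matching $x$
is strongly stable if and only if it is a convex combination of the members of a
connected set. Moreover, the connected set can be chosen so that all its members
have positive weight.
\end{theorem}

\begin{proof}
$\boldsymbol{(\Longleftarrow)}$ Fix $(f,w)\in A$. By Lemma \ref{same}, one of the
linear equalities (\ref{F}) and (\ref{W}) holds at all members of the connected set.
Hence it holds at $x$.

\medskip
$\boldsymbol{(\Longrightarrow)}$ Define an assignment $\mu$ as follows. If
$\sum_i x_{i,w}=1$, let $\mu(w)$ be the worst firm for $w$ among those with
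$x_{i,w}>0$. Otherwise let $\mu(w)=w$. Let $s$ and $\pi$ be the maps of Definition
\ref{cycle} for this assignment.

\medskip
\noindent\textbf{Step 1: outside $\mu(f)$, firm $f$ can employ only $s(f)$.}
By the choice of $\mu$, equality (\ref{W}) fails at $x$ whenever $w\in D_\mu(f)$.
So, if $D_\mu(f)\ne\emptyset$, the pair $(f,s(f))$ satisfies (\ref{F}), which means
that
\begin{equation}\label{full}
\sum_{j\in W}x_{f,j}=q_f\quad\text{and}\quad j\succeq_f s(f)\ \text{ whenever }
x_{f,j}>0.
\end{equation}
If $x_{f,w}>0$ and $w\notin\mu(f)$, then $w\in D_\mu(f)$. Hence $s(f)\succeq_f w$,
and (\ref{full}) forces $w=s(f)$. Let $T$ be the set of firms that have such a
worker. Put $t_f=x_{f,s(f)}$ for $f\in T$, and $t_f=0$ for $f\notin T$. For
$f\in T$ we have $0<t_f<1$, because (\ref{W}) fails for $(f,s(f))$. The entries of a
worker in $\mu(f)$ add up to one, so
\begin{equation}\label{entries}
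x_{f,w}=
\begin{cases}
t_f&\text{if } f\in T\text{ and } w=s(f),\\[2pt]
1-\sum_{g\in T:\,s(g)=w}t_g&\text{if } w\in\mu(f),\\[2pt]
0&\text{otherwise.}
\end{cases}
\end{equation}

\medskip
\noindent\textbf{Step 2: $T$ is a union of cycles, and $t$ is constant on each.}
Summing (\ref{entries}) over the workers gives, for every firm $f$,
\begin{equation}\label{balance}
\sum_{j\in W}x_{f,j}-|\mu(f)|\;=\;t_f-\sum_{g\in T:\,\pi(g)=f}t_g.
\end{equation}
For $f\in T$, the left side is an integer by (\ref{full}) and $t_f$ is not, so the
last sum is not empty. Thus $T\subseteq\pi(T)$. As $T$ is finite, $\pi$ permutes
$T$, and so $T$ is the union of a set $L\subseteq\Phi(\mu)$ of cycles.

For $g\in T$ and $f=\pi(g)$, the right side of (\ref{balance}) is now $t_f-t_g$.
This is an integer in $(-1,1)$, so it is zero. Therefore $t$ takes a single value
$t_\sigma\in(0,1)$ on each $\sigma\in L$, and (\ref{entries}) becomes
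\begin{equation}\label{cube}
x=x^\mu+\sum_{\sigma\in L}t_\sigma\bigl(x^{\mu[\sigma]}-x^\mu\bigr).
\end{equation}

\medskip
\noindent\textbf{Step 3: $\mu$ is a stable matching.}
The right side of (\ref{balance}) also vanishes for $f\notin T$, since $\pi(T)=T$.
So $|\mu(f)|=\sum_j x_{f,j}\le q_f$ for every $f$. If $w\in D_\mu(f)$, then
(\ref{full}) gives $|\mu(f)|=q_f$ and $j\succeq_f s(f)\succeq_f w$ for all
$j\in\mu(f)$. As $w\notin\mu(f)$, this is (\ref{stable}).

\medskip
To finish, draw $K\subseteq L$ by including each $\sigma$ independently with
probability $t_\sigma$. By (\ref{additive}) and (\ref{cube}), the expectation of
$x^{\mu[K]}$ is $x$. That is,
\[
x=\sum_{K\subseteq L}\alpha_K\,x^{\mu[K]},\qquad
\alpha_K=\prod_{\sigma\in K}t_\sigma\prod_{\sigma\in L\setminus K}(1-t_\sigma)>0,
\qquad\sum_{K\subseteq L}\alpha_K=1.\qedhere
\]
\end{proof}

The other theorem and the corollaries of \cite{NO2} now follow quickly.

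\begin{corollary}
In a many-to-one matching market,
$SSF(P)=\bigcup_{\mu\in S(P)}\operatorname{Conv}\mathcal{M}_\mu$. No non-integer
extreme point of the polytope of stable fractional matchings is strongly stable.
\end{corollary}

\begin{proof}
The equality restates Theorem \ref{main}. Stable matchings belong to the polytope by
Remark \ref{integer}, so an extreme point that is a convex combination of them is
one of them.
\end{proof}

The next statement is \cite[Theorem 1]{NO2}. We obtain it by rounding all the
$t_\sigma$ at a common threshold, in the manner of Teo and Sethuraman \cite{TS}.

\begin{corollary}
In a many-to-one matching market, every strongly stable fractional matching is a
convex combination, with positive weights, of stable matchings
$\mu^1\succ_F\dots\succ_F\mu^k$.
\end{corollary}

\begin{proof}
Start from (\ref{cube}). Let $1=u_1>\dots>u_{k+1}=0$ list $1$, the distinct values
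of the $t_\sigma$, and $0$. For $l\le k$, put
$K_l=\{\sigma\in L:t_\sigma\ge u_l\}$ and give $\mu^l=\mu[K_l]$ the weight
$u_l-u_{l+1}$. The sets containing $\sigma$ have total weight $t_\sigma$, so this
combination equals $x$ by (\ref{additive}). From $\mu^l$ to $\mu^{l+1}$, each firm
$f$ on a cycle in $K_{l+1}\setminus K_l\neq\emptyset$ replaces a member of $\mu(f)$
by $s(f)$, who is worse by (\ref{stable}). Other firms are unaffected, so
responsiveness gives $\mu^l\succ_F\mu^{l+1}$.
\end{proof}

We also recover, for strict preferences, the bounds on the support due to Roth
\textit{et al.} \cite{RRV} and Schlegel \cite{Sch}.

\begin{corollary}
At a strongly stable fractional matching of a many-to-one matching market, each
worker has positive entries with at most two firms. Each firm has either no
non-integer entry, or exactly two, which add up to one.
\end{corollary}

\begin{proof}
By (\ref{cube}), $x$ differs from $x^\mu$ only in the entries
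$x_{f,s(f)}=t_\sigma$ and $x_{\pi(f),s(f)}=1-t_\sigma$, for $f\in\sigma\in L$. Both
$s$ and $\pi$ are injective on $T$, and $\pi$ maps each $\sigma$ onto itself.
\end{proof}

\section*{Conclusions.}

With strict preferences and integer quotas, the lottery in the theorem of Neme and
Oviedo can be read directly from the fractional matching. The workers' worst
partners form the generating stable matching, the remaining positive entries trace
the cycles to be applied, and the values of those entries are the probabilities of
applying them.

\appendix
\section{Appendix}

\subsection*{Reduced preference lists.}

Gale and Shapley \cite{GS} proved that there is a stable matching $\mu_W$ such that
$\mu_W(w)\succeq_w\nu(w)$ for every worker $w$ and every stable matching $\nu$.
Given a stable matching $\mu$, the reduction procedure of \cite{NO2} truncates each
list at both ends and then deletes the entries that are no longer
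mutual.\footnote{In \cite{NO2} the steps are displayed for the firm-optimal stable
matching. The profile $P^\mu$ results from putting $\mu$ in its place.} A pair
$(f,w)\in A$ survives in the resulting profile $P^\mu$ exactly when
\begin{equation}\label{reduced}
\mu_W(w)\succeq_w f\succeq_w\mu(w)\quad\text{and}\quad
a\succeq_f w\succeq_f b\ \text{ for some } a\in\mu(f),\ b\in\mu_W(f).
\end{equation}
Let $R(f)$ be the set of workers outside $\mu(f)$ on the reduced list of $f$. A
cycle of $P^\mu$ is a set of firms $\{e_1,\dots,e_r\}$ such that, for each $d$, the
best worker for $e_d$ in $R(e_d)$ exists and belongs to $\mu(e_{d+1})$, with indices
modulo $r$. Applying the cycle moves that worker to $e_d$, for each $d$. The cycles
in a set $K$ are applied simultaneously \cite[Definitions 5--7]{NO2}.

\subsection*{Proof of Lemma \ref{dictionary}.}

We first show that
\begin{equation}\label{segment}
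R(f)=\{w\in D_\mu(f): w\succeq_f b\text{ for some } b\in\mu_W(f)\}.
\end{equation}
The inclusion $\subseteq$ is immediate from (\ref{reduced}). Let $w$ belong to the
right side. Condition (\ref{stable}) for $\mu$ provides $a\in\mu(f)$ with
$a\succ_f w$. Since $w\succeq_f b$, condition (\ref{stable}) for $\mu_W$ rules out
$f\succ_w\mu_W(w)$. So (\ref{reduced}) holds and $w\in R(f)$.

By (\ref{segment}), if $R(f)$ is not empty then its best worker is $s(f)$. Hence
every cycle of $P^\mu$ belongs to $\Phi(\mu)$ and moves the same workers in both
definitions. For the converse, it is enough to show that $R(f)\ne\emptyset$ whenever
$f\in\sigma\in\Phi(\mu)$.

For every firm $h$, the optimality of $\mu_W$ gives
$\mu_W(h)\subseteq\mu(h)\cup D_\mu(h)$. By (\ref{stable}), $D_\mu(h)=\emptyset$ or
$|\mu(h)|=q_h$, and in both cases $|\mu_W(h)|\le|\mu(h)|$. Every worker employed at
$\mu$ is employed at $\mu_W$, so all these inequalities are equalities. (This is the
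usual count behind the Rural Hospital Theorem.)

Now let $g$ precede $f$ on $\sigma$, and let $v=s(g)\in\mu(f)$. By Lemma \ref{same},
$\mu[\sigma]$ is stable, so $\mu_W(v)\succeq_v g\succ_v f$ and $v\notin\mu_W(f)$.
As $|\mu_W(f)|=|\mu(f)|$, there is a worker
$b\in\mu_W(f)\setminus\mu(f)\subseteq D_\mu(f)$. By (\ref{segment}), $b\in R(f)$.
\qed

\end{document}
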